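\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\qed}{\rule{5pt}{5pt}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bell}{{\bm \ell}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\clip}{\mathrm{clip}}

\title{Tight Generalization Bounds for Max-Margin Graph Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the generalization error of max-margin graph cuts with hard labeling constraints, on any graph and for any graph regularizer. The earlier bound charges the cut for every error in the graph-induced labels. Ours does not. It is computed from training data, and with probability $1-\delta$ its label-dependent part is within $O(\sqrt{\ln n_l\,\ln(1/\delta)/n_l})$ of the margin risk of the cut trained on all $n_l$ labels. The constant depends only on the margin, the range of the confidence threshold, and a Lipschitz constant of the max-margin step. A quadratic penalty on the outputs makes this constant independent of the kernel. Without the penalty, we prove that no kernel-independent guarantee exists. We also obtain optimal rates, with no factor of $\ln n_l$, at constant confidence and for least-squares cuts.
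\end{abstract}

\section{INTRODUCTION}

Many semi-supervised learners work in two stages. They spread a few labels over a large unlabeled sample, and then they fit a classifier to the result. The max-margin graph cuts of Kveton, Valko, Rahimi, and Huang \cite{kveton} are a basic example. The first stage is the harmonic function solution \cite{zhu} and the second is a support vector machine (SVM). The main result of \cite{kveton} bounds the risk of a classifier by its error on the graph-induced labels, plus a bound on the error of these labels, plus an inductive term.

That result has three shortcomings. It assumes soft labeling constraints while the algorithm uses hard ones, a gap that its authors leave open. Its right-hand side always exceeds one (Section \ref{sec:fail}). Most importantly, no bound of this form can drop below the error of the graph-induced labels, however well that error is estimated. So it cannot show that the SVM has corrected the graph.

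This paper removes all three shortcomings. Our starting point is that deleting a random fraction $t$ of the labels moves the harmonic function solution by at most $2t$ on average, on every graph. A strongly convex second stage inherits this stability in mean square, however rich its function class is. We then estimate the risk of the \emph{final} classifier by validating a chain of small corrections on blocks of decreasing size. The estimate has a two-sided error bound with a sub-Gaussian dependence on the confidence. It takes $O(\ln n_l)$ runs of the algorithm, and the final classifier uses every label.

We make two further contributions. First, we remove the logarithmic factor from our rate at constant confidence, and at all confidence levels when the second stage is linear. Second, we prove lower bounds that match these two results, and show that some condition on the second stage is necessary.

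Sections \ref{sec:hfs} and \ref{sec:cuts} define the two stages. Section \ref{sec:existing} reviews known bounds and explains why they do not suffice. Our upper and lower bounds are in Section \ref{sec:theory}, and Section \ref{sec:synthetic} illustrates the improvement.

We adopt the notation of \cite{kveton}. There are $n$ examples $\bx_i$ with labels $y_i\in\{-1,1\}$. The labels are observed on a uniformly random set $l$ of size $n_l\ge2$. Unless we say otherwise, the examples, their labels, and the graph are arbitrary and fixed. A \emph{statistic} is a quantity computed from the inputs, the graph, and the observed labels. Inner products and norms on $\mathbb{R}^n$ are normalized, so that $\langle\by,\bz\rangle=\frac1n\sum_iy_iz_i$ and $\|\by\|=1$. We write $\clip(x)=\max\{-1,\min\{1,x\}\}$ and set $\sgn(0)=0$.

\section{REGULARIZED HARMONIC FUNCTION SOLUTION}
\label{sec:hfs}

Let $W$ be a graph with weights $w_{ij}\ge0$, degrees $d_i$, and Laplacian $L$, and let $\gamma_g\ge0$. For a labeled set $S$, the regularized harmonic function solution is:
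\begin{align}
\bell(S)=\arg\min_{\bell\in\mathbb{R}^n}\ \bell^{\mathsf T}(L+\gamma_gI)\bell
\quad\text{s.t.}\quad \ell_i=y_i\text{ for all }i\in S.
\label{eq:hfs}
\end{align}
We take it to be zero on components without labels, and write $\bell^\ast=\bell(l)$.

We only use the random walk form of this solution \cite{zhu,kveton}. A walk at vertex $i$ moves to $j$ with probability $w_{ij}/(d_i+\gamma_g)$, and is killed otherwise. At an isolated vertex it is always killed. The \emph{payoff} of the walk is the label of the first vertex of $S$ that it visits, counting the starting vertex, and zero if it never visits $S$. Then $\ell_i(S)$ is the expected payoff of the walk from $i$.

For a confidence threshold $\eps>0$, the \emph{graph-induced labels} are:
\begin{align*}
s_i(S)=\sgn(\ell_i(S))\,\mathbf{1}\{|\ell_i(S)|\ge\eps\}\in\{-1,0,1\}.
\end{align*}
We draw $\eps$ from an interval $(0,\eps_0]$, where $\eps_0\le1$. Fixed thresholds are discussed in Section \ref{sec:threshold}.

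\section{MAX-MARGIN GRAPH CUTS}
\label{sec:cuts}

Let $\mathcal{H}_K$ be a reproducing kernel Hilbert space with kernel $k$, and let $\lambda_M(K)$ be the largest eigenvalue of its Gram matrix on the $n$ examples. Given graph-induced labels $\bs$, the cut $f^\ast$ minimizes:
\begin{align}
F_{\bs}(f)=\sum_i|s_i|\,V(f,\bx_i,\sgn(s_i))+\gamma\|f\|_K^2+\mu\sum_if(\bx_i)^2,
\label{eq:cut}
\end{align}
where $V(f,\bx,y)=\max\{1-yf(\bx),0\}$, $\gamma>0$, and $\mu\ge0$. The case $\mu=0$ is the algorithm of \cite{kveton}. The case $\mu>0$ is the same algorithm with a kernel deformed by the unlabeled data, in the sense of \cite{sindhwani}.

More generally, a \emph{$\Lambda$-Lipschitz second stage} is a map $T:\{-1,0,1\}^n\to\mathbb{R}^n$, chosen before $l$ is drawn, such that $\|T(\bs)-T(\bs')\|\le\Lambda\|\bs-\bs'\|$. Two examples are the identity and the map $\bs\mapsto(f^\ast(\bx_i))_i$ (Lemma \ref{lem:lip}). We write $\bg(S)=T(\bs(S))$ and $\bg^\ast=\bg(l)$.

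Predictions are scored by the margin loss $\phi(x)=\min\{1,\max\{1-x/\rho,0\}\}$, where $0<\rho\le1$. It dominates the zero-one loss: $\cL(g,y)=\mathbf{1}\{\sgn(g)\ne y\}\le\phi(yg)$. The \emph{margin risk} on the graph is:
\begin{align}
R^W(\bg)=\frac1n\sum_i\phi(y_ig_i)
=\underbrace{\frac1n\sum_i\frac{\phi(g_i)+\phi(-g_i)}2}_{a(\bg)}+\langle\by,\bc\rangle,
\qquad c_i=-\tfrac12\clip(g_i/\rho).
\label{eq:split}
\end{align}
We write $\bc(S)$ for the vector $\bc$ that corresponds to $\bg(S)$. Both $a(\bg^\ast)$ and $\bc(l)$ are known to the learner. Only the inner product $\langle\by,\bc(l)\rangle$ has to be estimated.

\section{EXISTING WORK}
\label{sec:existing}

Related results fall into two groups: bounds for learning on graphs, and general methods for estimating the risk from training data. We review both.

\subsection{BOUNDS FOR LEARNING ON GRAPHS}

The bounds in \cite{belkin,cortes,kveton,calandriello} rest on uniform stability, and need soft constraints with strong regularization or a spectral gap. Sharper tails for uniformly stable algorithms \cite{bkz,dewasurendra} do not help with (\ref{eq:hfs}), where one label can change a prediction by a constant. Johnson and Zhang \cite{johnson} and Oberman \cite{oberman} bound the expected error of Laplacian regularization by the size of a graph cut. Pukdee et al.\ \cite{pukdee} handle hard constraints under conditions on the local geometry. All of these results control the error of the graph-induced labels, which then enters the bound of \cite{kveton} additively.

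Cortes et al.\ \cite{cortes} also study kernel regression on pseudo-targets, assuming that the pseudo-targets are uniformly stable. Wei et al.\ \cite{wei} show that a classifier can outperform its pseudo-labels under an expansion assumption. We make no assumption on the graph or on the labels.

\subsection{ESTIMATES OF THE RISK}

K\"a\"ari\"ainen \cite{kaariainen} and Bax and Le \cite{baxle} validate classifiers trained without $b$ of the labels, and add their distance to the final classifier, which is measured on unlabeled data. Combined with our stability bound (\ref{eq:stab}), this gives an error of order $b^{-1/2}+(b/n_l)^{1/2}$, which is $n_l^{-1/4}$ at best. The closest work to our estimator is that of Bax, Weng, and Tian \cite{bax}, who validate successive corrections and obtain a nearly optimal rate for nearest neighbor rules. Their argument needs most predictions to stay exactly the same when labels are withheld. The outputs of an SVM do not have this property.

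Leave-one-out estimates of stable algorithms have small variance \cite{rogers,kale,bayle}. Gastpar et al.\ \cite{gastpar} ask which algorithms have tight bounds at all, and give negative answers for learners of parities. Two of our lower bounds adapt their idea.

\subsection{TRAINING ERROR AND LEAVE-ONE-OUT FAIL}
\label{sec:fail}

Propositions 1 and 2 of \cite{kveton} concern the solution of $(C+L+\gamma_gI)\bell=C\tilde\by$. Here $C$ is diagonal with entries in $(0,1]$, and $\tilde\by$ equals $\by$ on $l$ and zero elsewhere. Both bounds are at least $\frac1{n_l}\sum_{i\in l}(\ell_i-y_i)^2+\beta$, and the stability coefficient derived there satisfies $\beta\ge2\sqrt2\,x$, where $x=1/(1+\gamma_g)$. At a vertex that maximizes $|\ell_i|$, we have $(C_{ii}+\gamma_g)|\ell_i|\le C_{ii}$, and hence $|\ell_i|\le x$. So both bounds are at least $(1-x)^2+2\sqrt2\,x>1$.

A natural repair is to use the leave-one-out error of the two stages together. This fails at high confidence. Take $n=2n_l$ isolated vertices, indexed by $\mathbb{Z}_n$, with all labels equal to one. Some residue $q$ equals $\sum_{i\in l}i$ with probability at least $1/n$. Let $T(\bs)$ be the indicator vector of the vertex $q-\sum_{i:s_i\ne0}i$. This map is $\sqrt2$-Lipschitz and its margin risk is always $1-1/n$. Yet with probability at least $1/(2n_l)$, every left-out example is predicted with zero loss. Thus the leave-one-out error has no exponential tail bound for Lipschitz second stages.

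\section{THEORETICAL ANALYSIS}
\label{sec:theory}

We first show that the two stages are stable in mean square, and then turn this property into a bound with high confidence. Throughout the section, $T$ is $\Lambda$-Lipschitz and:
\begin{align*}
\sigma=\frac{\Lambda}{\rho\sqrt{\eps_0}}.
\end{align*}

\subsection{GENERALIZATION ERROR}

The first lemma applies the nearest neighbor argument of Rogers and Wagner \cite{rogers} along the path of a random walk.

\begin{lemma}
\label{lem:hfs}
Let $S'$ be a uniformly random subset of $S$ of size $(1-t)|S|$, and let $\eps$ be independent and uniform on $(0,\eps_0]$. Then, for every graph and every $\gamma_g\ge0$:
\begin{align*}
\E|\ell_i(S)-\ell_i(S')|\le2t\ \text{ for all }i,
\qquad
\E\|\bs(S)-\bs(S')\|^2\le4t/\eps_0.
\end{align*}
\end{lemma}
\noindent{\bf Proof:} Run one walk from $i$, independently of $S'$ and without stopping it at labeled vertices. If it never visits $S$, its payoffs for $S$ and $S'$ are both zero. Otherwise, the first vertex of $S$ that it visits belongs to $S'$ with probability $1-t$, and then the payoffs are equal. They never differ by more than 2. This proves the first claim.

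The function $h_\eps(x)=\sgn(x)\mathbf{1}\{|x|\ge\eps\}$ is nondecreasing, and its mean over $\eps$ is $\clip(x/\eps_0)$. Therefore $\E|h_\eps(x)-h_\eps(x')|\le|x-x'|/\eps_0$. Since $|h_\eps(x)-h_\eps(x')|\le2$, the mean square is at most $2|x-x'|/\eps_0$. The second claim now follows from the first. \qed

\bigskip The second lemma is the strong convexity argument of \cite{bousquet}, carried out in the norm of the unlabeled sample.

\begin{lemma}
\label{lem:lip}
The map $\bs\mapsto(f^\ast(\bx_i))_i$ defined by (\ref{eq:cut}) is Lipschitz on $[-1,1]^n$ with:
\begin{align*}
\Lambda=\frac1{2(\mu+\gamma/\lambda_M(K))}.
\end{align*}
In particular, if $\mu>0$, then $\Lambda\le1/(2\mu)$ for all kernels and all $\gamma$.
\end{lemma}
\noindent{\bf Proof:} Let $f$ and $f'$ minimize $F_{\bs}$ and $F_{\bs'}$, and let $e_i=f(\bx_i)-f'(\bx_i)$. Each objective is a convex function plus the same quadratic form. Hence:
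\begin{align*}
2\gamma\|f-f'\|_K^2+2\mu\sum_ie_i^2\le F_{\bs}(f')-F_{\bs}(f)+F_{\bs'}(f)-F_{\bs'}(f').
\end{align*}
The $i$-th loss in $F_{\bs}$ is $s_i^+V(f,\bx_i,1)+s_i^-V(f,\bx_i,-1)$, where $s_i^\pm$ are the positive and negative parts of $s_i$. The hinge loss is 1-Lipschitz, and $|s_i^+-s_i'^+|+|s_i^--s_i'^-|=|s_i-s_i'|$. So the right-hand side is at most $\sum_i|s_i-s_i'||e_i|$. The claim follows from $\sum_ie_i^2\le\lambda_M(K)\|f-f'\|_K^2$ and the Cauchy--Schwarz inequality. \qed

\bigskip The map from $\bg$ to $\bc$ is $1/(2\rho)$-Lipschitz. Thus, in the setting of Lemma \ref{lem:hfs}:
\begin{align}
\E\|\bc(S)-\bc(S')\|^2\le\sigma^2t.
\label{eq:stab}
\end{align}

Our estimator combines progressive validation \cite{blum}, a multilevel telescoping sum \cite{giles}, and the truncation of Catoni \cite{catoni}. Put $l$ in a uniformly random order and let $N=\lfloor\log_2n_l\rfloor$. For $1\le r\le N$, let $S_r$ consist of the first $n_l-2^{N-r}$ examples, and let $S_{N+1}=l$. Define the blocks $B_r=S_{r+1}\setminus S_r$ and their sizes $b_r=|B_r|$, and set $b_{N+1}=1$. For $2\le r\le N+1$, let $t_r=b_{r-1}/|S_r|$. When $2\le r\le N$, we have $|S_r|\ge3n_l/4$ and $b_{r-1}=2^{N-r}\le2b_r$. Also $t_{N+1}=1/n_l$. It follows that:
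\begin{align}
b_1\ge\frac{n_l}8,\qquad \frac{t_r}{b_r}\le\frac8{3n_l},\qquad \sum_{r=2}^{N+1}t_r\le\frac23.
\label{eq:sizes}
\end{align}

Let $\bz_1,\dots,\bz_{N+1}\in\mathbb{R}^n$ be vectors such that $\bz_r$ is determined by $S_r$ and its labels. We estimate $\theta=\sum_{r=1}^{N+1}\langle\by,\bz_r\rangle$ by the statistic:
\begin{align}
\widehat\theta=\sum_{r=1}^N\Bigg[\frac1n\sum_{i\in S_r}y_iz_{ri}
+\frac1\tau\sum_{j\in B_r}\psi\Big(\frac{\tau\pi_ry_jz_{rj}}{b_r}\Big)\Bigg],
\label{eq:est}
\end{align}
where $\tau>0$, $\pi_r=1-|S_r|/n$, and $\psi(x)=\sgn(x)\ln(1+|x|+x^2/2)$. Its accuracy is governed by another statistic:
\begin{align*}
U=\sum_{r=1}^{N+1}\frac{\|\bz_r\|^2}{b_r}.
\end{align*}

\begin{lemma}
\label{lem:mgf}
For any fixed $\tau>0$ and either sign:
\begin{align*}
\E\exp\big[\pm\tau(\widehat\theta-\theta)-\tau^2U/2\big]\le e^{1/2}.
\end{align*}
\end{lemma}
\noindent{\bf Proof:} Since $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$, we have $e^{\pm\psi(x)}\le1\pm x+x^2/2$ for all $x$.

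Fix $r\le N$ and condition on $S_1,\dots,S_r$. Then $\bz_r$ is fixed, and $B_r$ is a sample without replacement from the complement of $S_r$. Let $X=\tau\pi_ry_Jz_{rJ}/b_r$, where $J$ is uniform on this complement, and let $\theta_r=\frac1n\sum_{i\notin S_r}y_iz_{ri}$. Then $\E X=\tau\theta_r/b_r$ and $\E X^2\le\tau^2\|\bz_r\|^2/b_r^2$. The mean of a continuous convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{hoeffding}. So, conditionally:
\begin{align*}
\E\exp\Bigg[\pm\sum_{j\in B_r}\psi\Big(\frac{\tau\pi_ry_jz_{rj}}{b_r}\Big)\Bigg]
\le\Big(1\pm\E X+\frac{\E X^2}2\Big)^{b_r}
\le\exp\Big[\pm\tau\theta_r+\frac{\tau^2\|\bz_r\|^2}{2b_r}\Big].
\end{align*}
Let $D_r$ be the $r$-th bracket in (\ref{eq:est}) minus $\langle\by,\bz_r\rangle$. We have shown that $\exp[\pm\tau D_r-\tau^2\|\bz_r\|^2/(2b_r)]$ has conditional mean at most one. This factor is determined by $S_1,\dots,S_{r+1}$, so the product of the $N$ factors has mean at most one. Finally, $\widehat\theta-\theta=\sum_{r\le N}D_r-\langle\by,\bz_{N+1}\rangle$, and:
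\begin{align*}
\tau|\langle\by,\bz_{N+1}\rangle|\le\tau\|\bz_{N+1}\|\le\tfrac12+\tfrac12\tau^2\|\bz_{N+1}\|^2.
\end{align*}
This accounts for the last term of $U$ and for the factor $e^{1/2}$. \qed

\bigskip We can now state our procedure. Given $\delta\in(0,1)$, let:
\begin{align}
v=\frac{4+6\sigma^2\log_2n_l}{n_l},\qquad
\Delta_T=\sqrt{2v\ln(7/\delta)},\qquad \tau=\frac{\Delta_T}v.
\label{eq:delta}
\end{align}
\begin{enumerate}
\item Draw $\eps$ uniformly from $(0,\eps_0]$, and independently draw an order of $l$.
\item Run both stages on $S_1,\dots,S_{N+1}$. Set $\bz_1=\bc(S_1)$ and $\bz_r=\bc(S_r)-\bc(S_{r-1})$ for $r\ge2$.
\item If $U>v$, return to the first step. Otherwise, output $\bg^\ast$ and $\widehat R=a(\bg^\ast)+\widehat\theta$.
\end{enumerate}

\begin{proposition}
\label{prop:main}
For every graph, labeling, $\gamma_g\ge0$, and $\Lambda$-Lipschitz second stage, the procedure makes at most two draws in expectation, and the inequality:
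\begin{align*}
\big|R^W(\bg^\ast)-\widehat R\big|\le\Delta_T=\sqrt{\frac{(8+12\sigma^2\log_2n_l)\ln(7/\delta)}{n_l}}
\end{align*}
holds with probability at least $1-\delta$.
\end{proposition}
\noindent{\bf Proof:} Consider a single draw and condition on $l$. Given $S_r$, the set $S_{r-1}$ is a uniformly random subset of it. So $\E[\|\bz_r\|^2\mid l]\le\sigma^2t_r$ for $r\ge2$, by (\ref{eq:stab}). Since $\|\bz_1\|\le1/2$, the inequalities (\ref{eq:sizes}) give:
\begin{align*}
\E[U\mid l]\le\frac2{n_l}+\frac{8\sigma^2N}{3n_l}\le\frac v2.
\end{align*}
Thus, for \emph{every} $l$, a draw is accepted with probability at least $1/2$. This proves the first claim. It also shows that the probability of any event under the accepted draw is at most twice the probability that a single draw is accepted and lies in this event.

The vectors $\bz_r$ sum to $\bc(l)$. Hence $\widehat R-R^W(\bg^\ast)=\widehat\theta-\theta$, by (\ref{eq:split}). In a single draw, $\eps$ is independent of the ordered labeled set, so Lemma \ref{lem:mgf} applies given $\eps$. By Markov's inequality:
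\begin{align*}
\Pr\big(|\widehat\theta-\theta|>\Delta_T,\ U\le v\big)
\le2\exp\Big[\frac12+\frac{\tau^2v}2-\tau\Delta_T\Big]=\frac{2e^{1/2}}7\,\delta\le\frac\delta2.
\end{align*}
Doubling this probability completes the proof. \qed

\bigskip To pass to new examples, let the pairs $(\bx_i,y_i)$ be i.i.d.\ from a distribution $P$. The labels may be noisy, and the graph may depend on all inputs. Write $R_P(f)=\E\,\cL(f(\bx),y)$ and $R_P^\phi(f)=\E\,\phi(yf(\bx))$, so that $R_P(f)\le R_P^\phi(f)$. We use two standard results, each of which holds with probability $1-\eta$.

First, if the zero-one losses of a fixed class $\mathcal{F}$ have VC dimension $h\le n$, then all $f\in\mathcal{F}$ satisfy \cite{vapnik}:
\begin{align}
R_P(f)\le\frac1n\sum_i\cL(f(\bx_i),y_i)+\Delta_I,
\qquad\Delta_I=\sqrt{\frac{h(\ln(2n/h)+1)-\ln(\eta/4)}n}.
\label{eq:vc}
\end{align}
This is the inductive term of \cite{kveton}. Second, if $k$ is a fixed kernel with $k(\bx,\bx)\le\kappa^2$, then all $f$ with $\|f\|_K^2\le n/\gamma$ satisfy \cite[Theorem 3.3, Lemma 5.7, and Theorem 6.12]{mohri}:
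\begin{align}
\Big|R_P^\phi(f)-\frac1n\sum_i\phi(y_if(\bx_i))\Big|\le\Delta_I',
\qquad\Delta_I'=\frac{2\kappa}{\rho\sqrt\gamma}+\sqrt{\frac{\ln(2/\eta)}{2n}}.
\label{eq:rad}
\end{align}

\begin{proposition}
\label{prop:gen}
Under the respective assumptions above, each of the following statements holds with probability at least $1-(\eta+\delta)$.

(a) For any given Lipschitz second stage, all $f\in\mathcal{F}$ satisfy:
\begin{align*}
R_P(f)\le\frac1n\sum_{i:g_i^\ast\ne0}\cL(f(\bx_i),\sgn(g_i^\ast))+\widehat R+\Delta_T+\Delta_I.
\end{align*}

(b) If the second stage is the max-margin graph cut (\ref{eq:cut}), then:
\begin{align*}
\big|R_P^\phi(f^\ast)-\widehat R\big|\le\Delta_T+\Delta_I',
\qquad\text{and so}\qquad
R_P(f^\ast)\le\widehat R+\Delta_T+\Delta_I'.
\end{align*}
\end{proposition}
\noindent{\bf Proof:} Apply Proposition \ref{prop:main} given the $n$ examples, and use the union bound. Part (a) follows from (\ref{eq:vc}) and:
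\begin{align*}
\cL(f(\bx_i),y_i)\le\mathbf{1}\{g_i^\ast\ne0\}\,\cL(f(\bx_i),\sgn(g_i^\ast))+\phi(y_ig_i^\ast).
\end{align*}
Part (b) follows from (\ref{eq:rad}), because $\gamma\|f^\ast\|_K^2\le F_{\bs}(0)\le n$. \qed

\bigskip When $T$ is the identity, part (a) has the form of the thresholded bound in \cite{kveton}, and it now holds for hard constraints and all $\gamma_g$. Part (b) is our main improvement. Neither the error of the graph-induced labels nor the error on them appears, and the upper bound exceeds the true margin risk by at most $2(\Delta_T+\Delta_I')$.

For instance, fix $\mu>0$, $\rho$, $\eps_0$, and $\kappa$, and take $\gamma=n_l$ and $\eta=\delta\le1/2$. Then the total error is $O(\sqrt{\ln n_l\,\ln(1/\delta)/n_l})$, uniformly over graphs, kernels, and $n$. The radius $\sqrt{n/\gamma}$ of the function class is unbounded as $n$ grows, so a uniform margin bound for this class on the labeled examples becomes vacuous.

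\subsection{THRESHOLD $\eps$}
\label{sec:threshold}

The randomness of $\eps$ is only used in Lemma \ref{lem:hfs}, and there are two ways to avoid it. The first is to down-weight uncertain examples instead of dropping them, by using $s_i=\clip(\ell_i/\eps_0)$ in (\ref{eq:cut}). Then $(s_i-s_i')^2\le2|\ell_i-\ell_i'|/\eps_0$, and Lemma \ref{lem:lip} covers such labels. So Propositions \ref{prop:main} and \ref{prop:gen} hold unchanged, for a cut that is a deterministic function of the data.

The second is to fix any hard threshold and make a single draw of the order. For any $\tau$ chosen in advance, Lemma \ref{lem:mgf} and Markov's inequality show that:
\begin{align*}
\big|R^W(\bg^\ast)-\widehat R\big|\le\frac{\tau U}2+\frac{\ln(4/\delta)}\tau
\end{align*}
with probability at least $1-\delta$. The right-hand side is computable. We guarantee that $U$ is small only on average over thresholds.

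\subsection{REMOVING THE LOGARITHM}

The factor $\log_2n_l$ counts the levels of our estimator. It can be removed in two cases. The first is a linear second stage with the squared loss. An example is the least-squares cut, which minimizes $\sum_i(f(\bx_i)-\ell_i^\ast)^2+\gamma\|f\|_K^2$ and whose outputs are $K(K+\gamma I)^{-1}\bell^\ast$.

\begin{proposition}
\label{prop:linear}
Let $A$ be a matrix with spectral norm at most one, chosen before $l$ is drawn. Then there is a statistic $\widetilde R$ such that the inequality:
\begin{align*}
\big|\,\|A\bell^\ast-\by\|^2-\widetilde R\,\big|\le12\sqrt{\ln(4/\delta)/n_l}
\end{align*}
holds with probability at least $1-\delta$.
\end{proposition}
\noindent{\bf Proof:} In this proof, let $\bc(S)=-2A\bell(S)$. Then $\|A\bell^\ast-\by\|^2=1+\|A\bell^\ast\|^2+\langle\by,\bc(l)\rangle$. Set $\bz_1=\bc(S_1)$. For $r\ge2$, let $\bz_r$ be $\bc(S_r)$ minus the average of $\bc(S')$ over all $S'\subset S_r$ of size $|S_{r-1}|$. We have $\|\bz_1\|\le2$, and the first claim of Lemma \ref{lem:hfs} gives $\|\bz_r\|\le4t_r$. By (\ref{eq:sizes}), every order satisfies:
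\begin{align*}
U\le\frac{32}{n_l}+16\cdot\frac8{3n_l}\cdot\frac23\le\frac{61}{n_l}.
\end{align*}
Averaged over all orders of $l$, the sum $\sum_r\bz_r$ telescopes to $\bc(l)$. Let $\bar\theta$ be the average of $\widehat\theta$ over these orders. Jensen's inequality and Lemma \ref{lem:mgf} yield:
\begin{align*}
\E\exp\big[\pm\tau(\bar\theta-\langle\by,\bc(l)\rangle)\big]\le\exp\Big[\frac12+\frac{61\tau^2}{2n_l}\Big].
\end{align*}
Take $\tau=\sqrt{2n_l\ln(4/\delta)/61}$ and $\widetilde R=1+\|A\bell^\ast\|^2+\bar\theta$. The error exceeds $\sqrt{122\ln(4/\delta)/n_l}$ with probability at most $2e^{1/2}\delta/4\le\delta$. \qed

\bigskip With $A=I$, Proposition \ref{prop:linear} can replace Lemma 2 of \cite{kveton}. Both of their propositions then hold for hard constraints, every $\gamma_g\ge0$, and every fixed threshold, with $\widetilde R+12\sqrt{\ln(4/\delta)/n_l}$ as the transductive part. The statistic $\widetilde R$ averages over all orders, and we do not claim that it can be computed efficiently.

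The second case is constant confidence, where leave-one-out suffices. Given (\ref{eq:stab}), the proof is the usual covariance argument \cite{rogers,kale,bayle}, adjusted for sampling without replacement. Write $\bc^j=\bc(l\setminus\{j\})$ and $\pi=(n-n_l+1)/n$, and define:
\begin{align*}
\widehat R_{\rm loo}=a(\bg^\ast)+\frac1{n_l}\sum_{j\in l}\Bigg[\frac1n\sum_{i\in l\setminus\{j\}}y_ic_i^j+\pi y_jc_j^j\Bigg].
\end{align*}

\begin{proposition}
\label{prop:mse}
Let $\eps$ be uniform on $(0,\eps_0]$ and independent of $l$. Then every $\Lambda$-Lipschitz second stage satisfies:
\begin{align*}
\E\big(\widehat R_{\rm loo}-R^W(\bg^\ast)\big)^2\le4(1+\sigma^2)/n_l.
\end{align*}
\end{proposition}
\noindent{\bf Proof:} List $l$ in random order as $j_1,\dots,j_{n_l}$, and let:
\begin{align*}
X_p(\bz)=\pi y_{j_p}z_{j_p}-\frac1n\sum_{i\notin l\setminus\{j_p\}}y_iz_i.
\end{align*}
Suppose that $\bz$ is determined by $\eps$ and the indices other than $j_p$. Given these, $X_p(\bz)$ has mean zero and second moment at most $\|\bz\|^2$. With $Y_p=X_p(\bc^{j_p})$, the error of the estimate is:
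\begin{align*}
\frac1{n_l}\sum_pY_p+\frac1{n_l}\sum_p\langle\by,\bc^{j_p}-\bc(l)\rangle.
\end{align*}
By (\ref{eq:stab}), the second average has second moment at most $\sigma^2/n_l$.

For the first average, let $Y_p'=X_p(\bc(l\setminus\{j_1,j_2\}))$ for $p=1,2$, and write:
\begin{align*}
Y_1Y_2=Y_1Y_2'+Y_1'(Y_2-Y_2')+(Y_1-Y_1')(Y_2-Y_2').
\end{align*}
The variable $Y_2'$ depends on $j_1$ only through one omitted summand. So it is within $1/(2n)$ of a quantity that does not depend on $j_1$. The same holds for $Y_1'$ and $j_2$. Since $|Y_p|\le1$ and $|Y_p'|\le1$, the first two products have means at most $1/(2n)$ and $1/n$. By the Cauchy--Schwarz inequality and (\ref{eq:stab}), the third has mean at most $\sigma^2/(n_l-1)$. As $\E Y_p^2\le1/4$, the first average has second moment at most $(2+\sigma^2)/n_l$. The claim follows from $(x+x')^2\le2x^2+2x'^2$. \qed

\subsection{LOWER BOUNDS}

We say that a problem \emph{forces an error $\Delta$ with probability $p$} if, for every statistic, there is a labeling under which the statistic differs from $R^W(\bg^\ast)$ by at least $\Delta$ with probability at least $p$.

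\begin{proposition}
\label{prop:lower}
Let $\gamma_g=0$ and $\eps,\rho\in(0,1]$.

(a) If $e^{-3n_l/4}\le9\delta<1$, then some graph and linear second stage with $\Lambda=1$ force an error $\frac1{16}\sqrt{\ln(1/(9\delta))/n_l}$ with probability greater than $\delta$. The same holds for the squared risk in Proposition \ref{prop:linear}.

(b) For every $\Lambda>0$, some graph and $\Lambda$-Lipschitz second stage force an error $\frac18\min\{1,\Lambda/(\rho\sqrt{8n_l})\}$ with probability $1/11$.

(c) For every $n_l\ge6$, there are a graph, a kernel, and $\gamma>0$ for which the max-margin graph cut with $\mu=0$ forces an error $1/6$ with probability $1/30$.
\end{proposition}
\noindent{\bf Proof:} Write $m=n_l$. Each part compares two distributions over labelings. In all of them, $\bell^\ast$ takes values in $\{-1,0,1\}$, so $\bs(l)=\bell^\ast$.

(a) Half of the vertices form a clique with label 1. The others are isolated, and have independent labels whose common mean is either $\beta$ or $-\beta$, where $\beta^2=\ln(1/(9\delta))/(3m)\le1/4$. The second stage replaces every coordinate by the average of all coordinates. Condition on the event that $l$ meets the clique, which has probability at least $1/2$. As $n\to\infty$, the output tends to $1/2$ and the mean label tends to $(1\pm\beta)/2$, in probability. So the two limiting margin risks differ by at least $\beta/4$, and the two limiting squared risks differ by $\beta$. For large $n$, a statistic with error below $\beta/9$ therefore identifies the sign, except with probability $o(1)$.

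The two laws of the observations have Kullback--Leibler divergence at most $m\beta\ln\frac{1+\beta}{1-\beta}\le3m\beta^2$. Any test between two laws with divergence $D$ errs with probability at least $e^{-D}/4$ under one of them \cite[Theorem 2.2]{tsybakov}. Hence the error is at least $\beta/9$ with probability at least $9\delta/8-o(1)$.

\medskip
Parts (b) and (c) share the following argument. Suppose that an event determined by $l$ has probability at least $p$, and that on this event the observations have the same law under both distributions. Suppose also that, given such observations, the risk is at most $R_0$ under the first distribution, and is at least $R_0+2\Delta$ with probability at least $1/2$ under the second. Let $q$ be the probability, given the event, that the statistic is at least $R_0+\Delta$. Then the statistic errs by at least $\Delta$ with probability at least $p\max\{q,(1-q)/2\}\ge p/3$ under one of the distributions. We write $\chi_w(\xi)=(-1)^{w\cdot\xi}$ for parities, and use $\prod_{i\ge1}(1-2^{-i})>0.28$.

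(b) Take $n=2m$ isolated vertices and assign to them vectors $\xi_i\in\mathbb{F}_2^m$. By averaging over random assignments, we can fix one for which $l$ indexes a basis with probability at least $0.28$. Let $\beta=\min\{\rho,\Lambda/(2\sqrt n)\}$. If the support of $\bs$ indexes a basis, let $T(\bs)_i=\beta\chi_w(\xi_i)$, where $\chi_w$ is the unique parity that agrees with $\bs$ on its support. Otherwise, let $T(\bs)=0$. Distinct inputs are at distance at least $n^{-1/2}$ and outputs are within $2\beta$ of each other, so $T$ is $\Lambda$-Lipschitz.

Let the labels be either a uniformly random parity or independent uniform signs. On a basis, the observed labels are uniform in both cases. In the first case, the risk is $1-\beta/\rho$. In the second, at least $n/4$ unlabeled vertices are misclassified with probability at least $1/2$, and then the risk is at least $1-3\beta/(4\rho)$. The shared argument applies with $\Delta=\beta/(8\rho)$.

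(c) We make the SVM learn parities. Let $M=2^{m-1}$ and $n=mM$. For each $\xi\in\mathbb{F}_2^{m-1}$, there are $m-1$ isolated vertices of type $\xi$. The remaining $M$ vertices are \emph{anchors}. They are indexed by $w\in\mathbb{F}_2^{m-1}$, have label 1, and form a clique. The space $\mathcal{H}_K$ consists of the following functions of the vertices, for $\alpha\in\mathbb{R}^M$:
\begin{align*}
f(\xi)=\sum_w\alpha_w\chi_w(\xi),\qquad
f(\text{anchor }w)=\frac M\gamma\alpha_w,\qquad
\|f\|_K^2=\Big(\sum_w\alpha_w\Big)^2+\gamma\sum_w\alpha_w^2.
\end{align*}
Consider the event that $l$ consists of one anchor and $m-1$ vertices with linearly independent types. Counting ordered samples shows that its probability is at least:
\begin{align*}
\frac{mM\prod_{i=0}^{m-2}(m-1)(M-2^i)}{(mM)^m}
=\Big(1-\frac1m\Big)^{m-1}\prod_{i=1}^{m-1}(1-2^{-i})>\frac{0.28}e>0.1.
\end{align*}
On this event, the SVM is trained on all anchors and on the $m-1$ labeled isolated vertices. A unique parity $\chi_{\hat w}$ fits the latter.

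Let $\gamma\to0$. The coefficients $\alpha_w=(1+\gamma)\mathbf{1}\{w=\hat w\}+\gamma/M$ have zero hinge loss and squared norm $1+o(1)$. Hence the optimal coefficients have total hinge loss $o(1)$ and satisfy $\sum_w\alpha_w\le1+o(1)$. The small loss on the anchors forces every $\alpha_w$ to be positive. For each labeled isolated vertex $j$, of type $\xi_j$:
\begin{align*}
1-o(1)\le y_jf^\ast(\xi_j)=\sum_w\alpha_w-2\sum_{w:\chi_w(\xi_j)\ne y_j}\alpha_w.
\end{align*}
Every $w\ne\hat w$ appears in the last sum for some $j$. So $\alpha_w\to0$ for $w\ne\hat w$, and $\alpha_{\hat w}\to1$. There are finitely many labeled samples. We can thus fix one $\gamma$ such that, on our event, $f^\ast$ is always within $0.05$ of $\chi_{\hat w}$ on the isolated vertices, and is at least $0.95$ on the anchors.

Label the isolated vertices either by a uniformly random parity or by independent uniform signs. The observations again have the same law. In the first case, the risk is at most $0.05$. In the second, with probability at least $1/2$, it is at least $(m-1)(M-1)/(2mM)>0.4$. The shared argument applies with $\Delta=1/6$. \qed

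\bigskip Part (a) shows that Proposition \ref{prop:linear} is optimal in both $n_l$ and $\delta$. Now fix $\eps_0$ and a small constant $\delta$. Parts (a) and (b), together with Proposition \ref{prop:mse}, show that the best possible error over all graphs and $\Lambda$-Lipschitz second stages, for $\Lambda\ge1$, is:
\begin{align*}
\Theta\Big(\min\Big\{1,\frac\Lambda{\rho\sqrt{n_l}}\Big\}\Big).
\end{align*}
Part (c) explains the role of $\mu$. With any fixed $\mu>0$, the margin risk of the cut on the graph can be estimated consistently, uniformly over kernels and $\gamma$. With $\mu=0$, no statistic achieves this.

\section{SYNTHETIC PROBLEM}
\label{sec:synthetic}

The following problem separates Proposition \ref{prop:gen}(b) from every bound that contains the error of the graph-induced labels. Let $\bx=(x_1,x_2)$ be uniform on $\{-1,1\}\times\{1,\dots,n_l\}$, and let $y=x_1$ and $n=n_l^3$. Edges join identical inputs. We use the kernel $k(\bx,\bx')=x_1x_1'$, with $\gamma_g=\mu=0$, $\gamma=n/8$, and $\rho=\eps_0=1$.

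As $n_l\to\infty$, the graph consists of $2n_l$ cliques of nearly equal size. The fraction $p$ of vertices whose clique contains a label tends to $1-e^{-1/2}\approx0.39$ in probability. We have $\ell_i^\ast=y_i$ on these vertices and $\ell_i^\ast=0$ on the others. So $\frac1n\sum_i(\ell_i^\ast-y_i)^2\to e^{-1/2}$, and a bound of the form in \cite{kveton} stays above $0.6$ even if this error is known exactly.

On the other hand, the cut $f(\bx)=\alpha x_1$ minimizes $p\max\{1-\alpha,0\}+\alpha^2/8$. When $p\ge1/4$, the solution is $\alpha=1$, and its margin risk is zero. Since $\lambda_M(K)=n$, we have $\sigma=4$. With probability at least $1-\delta-o(1)$, our upper bound is at most $2\Delta_T+\Delta_I'$, which tends to zero.

\section{CONCLUSIONS}

We have bounded the generalization error of max-margin graph cuts with hard constraints on arbitrary graphs. The bound follows the margin risk of the learned cut from both sides, so it credits the cut for the errors that it corrects. For Lipschitz second stages, its dependence on the number of labels is optimal up to a factor of $\sqrt{\ln n_l}$. This factor can be removed at constant confidence and for least-squares cuts.

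Three questions remain open. We do not know whether the logarithm is needed for nonlinear second stages at high confidence, nor whether our dependence on $\eps_0$ is optimal. Finally, our two-sided guarantee concerns the margin risk. For the zero-one risk of the cut we only prove an upper bound, which is loose when many predictions fall inside the margin.

\end{document}
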